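# Near-Optimal Local Fast Rerouting to One Destination in Highly Connected Networks under Random Link Failures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local fast rerouting lets a router bypass failed links while knowing only the state of its own links. Existing congestion guarantees require either a special topology or fewer failures than the edge connectivity. This paper considers all-to-one traffic in arbitrary networks of sufficiently large polylogarithmic edge connectivity, where every link survives independently with a constant probability $q$. Most links of the network may therefore be down.

We show that locality is essentially free in this setting. Given the network, the traffic rates and $q$, there are static rules whose maximum link load is, with high probability, within a factor $1+\varepsilon$ of the best routing that knows all failures. The rules make random choices for each packet and rewrite $O(\log^2 n)$ header bits. If only a lower bound on the survival probabilities is known, the overhead is $O(\log^3 n)$. In contrast, with arbitrarily many destinations, there are such networks on which every local protocol has overhead $n^{\Omega(1/\log\log n)}$.

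## I. Introduction

After a link failure, the control plane needs time to compute new routes. Fast rerouting bridges this period with rules that are installed in advance and react only to incident failures. These rules should deliver all packets, and they should not overload the remaining links.

Bankhamer, Elsässer and Schmid [1] showed that randomization helps with the second goal. In the complete graph on $n$ nodes, their protocols route all-to-one traffic with polylogarithmic load under linearly many failures. They left two questions open: what can be achieved in general topologies, and what happens when a much larger number of links fails at random?

This paper addresses both questions together. It is known that random failures scale all cuts of a well-connected network by nearly the same factor [13], so a good routing still exists afterwards. We show that packets can realize such a routing even though no router learns about remote failures.

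### A. Model in a Nutshell

The network is any $k$-edge-connected graph on $n$ nodes. Every node sends packets at a known rate to a destination $d$. After the rules are fixed, each link survives independently with probability $q$, and an adversary may then fail a limited number of further links. Routers keep no dynamic state, but they may flip coins and rewrite a short header.

The packets of one source can thus take different paths. The protocols of [1] keep each flow on one path, need at most a hop counter, and tolerate more adversarial failures. Our results do not replace theirs on the complete graph.

### B. The Obstacle to Link-by-Link Repair

The usual response to a failed link $uv$ is a detour from $u$ to $v$. In a graph without short cycles, however, the neighborhood of $v$ is a deep tree, and few of its branches survive. A packet must try many branches before it finds one. Section V turns this into a superpolylogarithmic lower bound on the load.

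Packets with a common destination are interchangeable, which offers a way out. A packet that wants to cross $uv$ may reappear behind a different link, provided that the right amount of traffic appears behind every link. These amounts must be almost exact, since errors could otherwise accumulate along long routes.

### C. Our Results

Let $\Lambda$ be the optimal maximum load before the failures. For $0<\varepsilon\le 1$ put
$$B=\frac{\log n}{\varepsilon q}.$$
Both of our protocols assume $k\ge B^{30}$, tolerate $k/B^{25}$ adversarial failures on top of the random ones, and use $O(\log^2 n)$ header bits.

The *Pools* protocol has load $O(\Lambda\log^3 n/q)$ with high probability (Theorem 1). It only needs each link to survive with probability *at least* $q$.

The *Counting* protocol is the main result (Theorem 2). When the survival probability is exactly $q$, its load is at most $(1+\varepsilon)\Lambda/q$ with high probability. It is also within a factor $1+\varepsilon$ of the optimum in the surviving network. The load bound extends to $k^{\Omega(1)}$ destinations when, for example, $k\ge B^{60}$.

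Finally, the number of destinations has to be restricted. For constant $q<1$ and unrestricted traffic, every local protocol can be forced to have overhead $n^{\Omega(1/\log k)}$, whatever its header size (Theorem 3).

Some connectivity is also necessary: for constant $q<1$, the failures are likely to isolate nodes in a regular network of degree $o(\log n)$. Our results are asymptotic, and the exponents are not optimized.

### D. Further Related Work

The closest results are [1] and its sequel [2]. The latter treats all-to-one traffic in Clos networks with a bounded number of failures at each node. Deterministic load bounds appear in [3], [4]. On general $k$-connected graphs, routing along arborescences survives $k-1$ failures if packets may use random bits or a few header bits [5], [6]. Deterministic header-free rules cannot always preserve connectivity [7], and the instances where they can were recently characterized [8]. Packets that record failures can survive more of them [9], [10], but those works do not bound congestion. We know of no earlier local protocol with a near-optimal load guarantee on general topologies when a constant fraction of the links fails.

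Random faults have long been studied in specific networks such as the hypercube [12]. Angel, Benjamini, Ofek and Wieder [11] analyze how many probes a local algorithm needs to find one path. Our lower bound adapts their argument for trees.

The upper bounds borrow several ideas. Repeatedly cutting along sparse cuts is standard [14], and so is sampling the resulting expanders [15]. Hierarchies of expanders and nested random walks are used in [16], [17]. Trees are used in [18], [19] to group edge endpoints or move them to few terminals. The counting rule of Section IV is a truncated form of Kac's recurrence formula [20]. Our contribution is a hierarchy of expanders that packets can traverse without knowing the failures, whose overhead does not multiply from level to level, and which then needs to carry only a vanishing share of the traffic.

## II. Model

The network $G=(V,E)$ is simple, undirected and $k$-edge-connected. We write $\partial S$ for the set of links with exactly one end in $S\subseteq V$. Node $v$ injects packets for $d$ at rate $b(v)\ge0$.

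A protocol is designed with knowledge of $G$, the traffic and $q$. A node processes a packet using the header, the states of its own links, and fresh random choices. It may rewrite the header, and it stores nothing between packets.

Failures occur in two stages. First, links survive independently at random. Second, an adversary who knows the rules and the outcome of the first stage may fail further links. The remaining links are *alive*, and they do not change while packets travel.

For a fixed failure set, the *load* of a link is the expected number of traversals per unit of time, in both directions together. The expectation is only over the packets' random choices. By the max-flow min-cut theorem, the optimal maximum load in the intact network is
$$\Lambda=\max_{\emptyset\ne S\subseteq V\setminus\{d\}} \frac{b(S)}{|\partial S|}.$$
A protocol *delivers* if every packet reaches its destination with probability 1. All other probabilities in our theorems refer to the random failures. In the upper bounds, $n$ exceeds a suitable absolute constant.

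## III. Surviving Massive Failures by Pooling Links

The first protocol groups the links into pools. A single link is unreliable, but a pool acts as a reliable switch that moves a packet to a random one of its ports.

**Definition 1 (Pools and Overlay).** A *pool* $H$ is a set of oriented links with weights $w_H(e)\in(0,1]$. Each of its links has a *tail port* and a *head port*, located at the two endpoints. A port $p$ of link $e$ has weight $w(p)=w_H(e)$, and it is alive if $e$ is alive.

The *overlay* has a vertex for every node and for every pool. Each port $p$ contributes a *spoke* of capacity $w(p)$ between its node and its pool. An *overlay flow of congestion $\sigma$* is an acyclic flow that puts at most $\sigma w(p)$ on each spoke $p$. Its sources and sinks are extra vertices, each attached to one node.

The links of a pool may be far apart, so packets need a way to travel between them. We arrange the pools in *levels* and use lower levels for this purpose.

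**Definition 2 (Feeders).** Every pool $H$ has a *feeder*. This is a flow of congestion $\theta$ in two disjoint copies of the overlay formed by the lower levels. Its sources are the ports $p$ of $H$, with supplies $w(p)$. Tail ports are attached to their nodes in the first copy, and head ports in the second. Its sinks are the *centers* of $H$. The feeders of one level are vertex-disjoint.

Figure 1 gives the three procedures of the protocol. The values $\theta$ and $T$ are fixed in Section III-A. The *Pools* protocol runs Follow on an overlay flow that carries the traffic to $d$.

> **Follow**$(g)$, for a flow $g$ of congestion $\sigma$:
> 1. Draw an arc leaving the current node, with probability proportional to $g$. If it leads to a sink, return.
> 2. Otherwise it is the spoke of a port $p$ of some pool $H$. Repeat $p\gets\mathrm{Mix}(p)$. After each repetition, stop with probability $g(H,p)/(\sigma w(p))$, where $g(H,p)$ is the flow leaving $H$ on spoke $p$.
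> 3. Go to line 1 at the node of $p$.
>
> **Shuffle**$(p)$: Follow the feeder from $p$ to a center. Then follow the reversed feeder from that center to a port, and return this port.
>
> **Mix**$(p)$: Repeat the following $T$ times and return $p$.
> 1. Set $p\gets\mathrm{Shuffle}(p)$.
> 2. If $p$ is alive, then with probability $1/2$ cross its link and replace $p$ by the opposite port.
>
> *Fig. 1. The Pools protocol, as seen by a packet.*

As a safeguard, each packet counts its instructions. After $n^9$ of them, it switches to a simple random walk on the alive links.

**Theorem 1.** *Let $B=\log n/q$ and $k\ge B^{30}$. Suppose that every link survives independently with probability at least $q$, and that the adversary fails at most $k/B^{25}$ more. With probability at least $1-n^{-2}$, the Pools protocol delivers the all-to-one traffic with load*
$$O(\Lambda\log^3 n/q)$$
*on every link.*

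There will be $O(\log n)$ levels, and each link will lie in at most one pool per level. The header holds the call stack, with $O(1)$ frames of $O(\log n)$ bits per level. This is $O(\log^2 n)$ bits in total. A node $v$ has $O(\deg(v)\log n)$ spokes, each used by $O(\log n)$ flows, so it stores $O(\deg(v)\log^2 n)$ numbers.

### A. Notation and Conventions

We write $\log$ for $\log_2$ and scale the traffic so that $\Lambda=1$. For a nonnegative vector $u$, let $|u|$ be the sum of its entries. The following parameters serve both protocols, with $\varepsilon=1$ in Theorem 1:
$$\eta=B^{-4},\qquad \theta=B^{-18},\qquad \Delta=kB^{-20}\ge B^{10},$$
$$h=\frac1{128\log n},\qquad \gamma=\frac{h^2}{2},\qquad T=1+\Big\lceil\frac{64\ln n}{q\gamma}\Big\rceil .$$
Note that $B^{30}\le n$, $q\ge \log n/B$, $\gamma\ge B^{-3}$, and $T=O(\log^3 n/q)=O(B^3)$.

Let $g$ be an acyclic flow, and let $g(x)$ be its throughput at vertex $x$. Give each source-to-sink path $P$ the weight
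$$\nu_g(P)=\prod_{\text{arcs }a\text{ of }P}g(a)\Big/\prod_{\text{inner vertices }x\text{ of }P}g(x).$$
This is the rate at which $P$ is used if the sources emit their supplies and arcs are chosen in proportion to $g$. Reversing $g$ reverses all paths and keeps their weights.

For the feeder of a pool, let $\pi_p(c)$ be the total weight of the paths from port $p$ to center $c$. Let $\pi_e$ be the sum of $\pi_p$ over the two ports of $e$, and let $\mu=\sum_e\pi_e$. Only one port of $e$ lies in the same copy as $c$, so $\pi_e(c)\le1$. Our pools will satisfy two conditions.

* **(P1)** Every center has $\mu(c)\ge\Delta$.
* **(P2)** Every set $S$ of centers with $\mu(S)\le|\mu|/2$ has
$$\mathrm{cut}(S):=\sum_e\frac{\pi_e(S)\,\pi_e(\bar S)}{2w_H(e)}\ \ge\ h\,\mu(S).$$

Besides the usual Chernoff bounds, we use the following results.

* *Tree packing* [21]. $G$ contains $\lfloor k/2\rfloor$ link-disjoint spanning trees.
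* *Cut sampling* [13]. If $qk\ge c\log n$ for a large enough constant $c$, then with probability $1-n^{-4}$ at least a $q/2$ fraction of every cut survives the random failures.
* *Markov chains* [22]. A reversible chain of conductance at least $h$ has spectral gap at least $h^2/2$. If a reversible chain has nonnegative eigenvalues, gap at least $\lambda$, and stationary probabilities at least $n^{-2}$, its total variation distance from stationarity after $t$ steps is at most $ne^{-\lambda t}$. Simple random walk on a connected $n$-node graph has expected hitting times at most $n^3$.
* *Matrix Chernoff bound* [23]. Let $X_i$ be independent random $N\times N$ matrices with $0\preceq X_i\preceq RI$ and $\sum_i \mathbb{E}X_i\succeq qI$. Then $\sum_i X_i\succeq (q/2)I$ with probability at least $1-Ne^{-q/(8R)}$.

### B. Analysis

We first construct the levels. We then show that all pools mix quickly despite the failures, and finally we bound the load. The key point is that $\theta$ is far smaller than $1/T$. Each level therefore causes less work in the levels below than it receives itself.

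*a) Finding Centers.* High connectivity lets us collect many ports at few centers with tiny congestion.

**Lemma 1.** *Let $y:V\to\mathbb R_{\ge0}$ with $|y|\ge16\Delta$. There is a set $C$ of at most $|y|/(16\Delta)$ nodes such that $y(S)\le\theta|\partial S|$ for all $S\subseteq V\setminus C$.*

*Proof.* Take $\lfloor k/2\rfloor\ge k/3$ link-disjoint spanning trees. For each tree, fix a closed walk that traverses every tree link twice, and order the nodes cyclically by first appearance.

Form $C$ from $\lfloor |y|/(16\Delta)\rfloor\ge|y|/(32\Delta)$ independent samples, drawn in proportion to $y$. An interval of weight above $96\Delta\ln n$ is missed with probability at most $n^{-3}$. Over all trees, there are at most $n^2$ inclusion-minimal intervals of this kind. Hence some choice of $C$ meets all of them.

Let $S$ be nonempty and disjoint from $C$. Some tree has at most $3|\partial S|/k$ links in $\partial S$. Its closed walk leaves $S$ at most this often, so $S$ is a union of at most this many intervals. Therefore $y(S)\le 288\Delta\ln n\cdot|\partial S|/k\le\theta|\partial S|$. ∎

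*b) Building the Levels.* We will delete and scale paths of a flow. The next lemma shows that the result can still be followed without memory.

**Lemma 2.** *Assign a factor in $[0,1]$ to every vertex, and multiply each $\nu_g(P)$ by the factors of the vertices of $P$. The new path weights equal $\nu_{g'}$ for a flow $g'\le g$.*

*Proof.* Let $g'$ be the flow carried by the new weights. These weights are products of terms that each depend on a single arc. So once a path has reached a vertex, its continuation is independent of its past. Its next arc is therefore distributed in proportion to $g'$. ∎

The *deficit* of a collection of pools is $\delta=\sum_{e\in E}\max\{0,1-\sum_H w_H(e)\}$. Consider a cut of the overlay that splits the nodes into $S$ and $V\setminus S$. For every link in $\partial S$ and every pool containing it, one of the two spokes is cut. Hence
$$\text{capacity of the cut}\ \ge\ |\partial S|-\delta. \tag{1}$$

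**Lemma 3.** *Let $u:E\to[0,1]$ be weights on arbitrarily oriented links, with $|u|\ge16\Delta$. Suppose the existing pools have deficit at most $|u|$. Then there is a new level of pools satisfying (P1) and (P2), with at most $2n$ centers in total. Each link lies in at most one of these pools, and the new weights $w$ satisfy $w\le u$ and $|w|\ge|u|/2$.*

*Proof.* Place supply $u(e)$ at the tail of each link $e$. Apply Lemma 1 to the resulting node weights $y$, and attach a center of unlimited capacity to each node of $C$. Multiply the spoke capacities by $\theta$. By (1), a cut whose source side contains the nodes $S\subseteq V\setminus C$ has value at least
$$y(V\setminus S)+\theta(|\partial S|-|u|)\ge(1-\theta)|u|.$$
So an overlay flow of congestion $\theta$ routes all but $\theta|u|$ of the supply. Do the same for the heads in a second copy of the overlay.

To *balance* a flow, we scale down the paths of the heavier port of every link until its two ports have equal supply. Balancing at most doubles a loss of flow value. We thus obtain a balanced flow of value at least $(2-4\theta)|u|$.

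We now maintain vertex-disjoint balanced flows, called *pieces*, starting with this one. Vertices without flow are discarded. While some piece violates (P1) or (P2), we apply one of two operations. Both are covered by Lemma 2.

*Removing a light center.* If a center violates (P1), delete all paths that end there, and balance. This loses at most $2\Delta$. There are at most $|u|/(8\Delta)$ centers, so all these operations together lose at most $|u|/4$.

*Splitting a piece.* Suppose the piece satisfies (P1) and a set $S$ violates (P2). Let $s(x)$ be the probability that a path through $x$ ends in $S$. Let $s_e$ be the average of $s$ over the two ports of $e$. With $w(e)$ denoting the current supply of each of these ports,
$$\mathrm{cut}(S)=\sum_e 2w(e)\,s_e(1-s_e).$$
Color a vertex $x$ red if $s(x)\ge1/2$, and a link $e$ red if $s_e\ge1/2$. Color everything else blue. Keep a path only if all its vertices have the color of its link.

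Start a random path at a uniformly chosen port of a blue link $e$. Along this path, $s$ is a nonnegative martingale with mean $s_e$. The path therefore meets a red vertex with probability at most $2s_e\le4s_e(1-s_e)$. For a red link, apply the same argument to $1-s$. After balancing, the total loss is at most $8\,\mathrm{cut}(S)\le8h\mu(S)$. The red and the blue paths form two vertex-disjoint pieces, with values at most $\mu(S)$ and $\mu(\bar S)$.

To sum these losses, give a piece of value $x$ the potential $x\log\max\{1,x\}$. This is nondecreasing in $x$. Since $1\le\mu(S)\le\mu(\bar S)$, a split reduces the total potential by at least $\mu(S)$. The initial potential is at most $4|u|\log n$. All splits together thus lose at most $32h|u|\log n=|u|/4$.

Every operation removes a center or divides the centers of a piece, so the process ends. Each remaining piece is the feeder of a new pool. Their total value is $2|w|\ge(3/2-4\theta)|u|\ge|u|$. ∎

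To build the levels, start with no pools and $u\equiv1$. Apply Lemma 3 and replace $u$ by $u-w$, until $|u|<16\Delta$. The deficit equals $|u|$ throughout, so the lemma always applies. We obtain at most $2\log n$ *base levels*. By (1), every overlay cut now has capacity at least
$$|\partial S|-16\Delta\ge|\partial S|/2 \qquad(\emptyset\ne S\ne V). \tag{2}$$
In particular, an overlay flow of congestion 2 carries the traffic to $d$. This is the flow that the Pools protocol follows.

Section IV adds more levels. We therefore prove the next lemmas for any system of at most $4\log n$ levels produced by Lemma 3 in which $\sum_Hw_H(e)\le2$ for every link.

*c) Accounting for Failures.* For a real function $z$ on the centers of a pool, put
$$\mathcal E_e(z)=\min_{a\in\mathbb R}\sum_c\pi_e(c)(z(c)-a)^2,\qquad \mathcal E=\sum_e\mathcal E_e .$$
Then $\mathcal E$ is the Dirichlet form of the reversible chain with edge weights $\sum_e\pi_e(c)\pi_e(c')/(2w_H(e))$ and stationary measure $\mu$. Condition (P2) says that its conductance is at least $h$. Hence
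$$\mathcal E(z)\ge\gamma\sum_c\mu(c)z(c)^2\quad\text{whenever }\sum_c\mu(c)z(c)=0. \tag{3}$$

**Lemma 4.** *With probability at least $1-n^{-3}$, the following hold for every choice of at most $k/B^{25}$ adversarial failures.*

1. *The alive links form a connected graph on $V$.*
2. *In every pool, $\sum_{e\text{ alive}}\mathcal E_e\ge(q/4)\,\mathcal E$.*
3. *If all survival probabilities equal $q$, every center satisfies*
$$(1-\eta)q\mu(c)\le\sum_{e\text{ alive}}\pi_e(c)\le(1+\eta)q\mu(c).$$

*Proof.* The first claim follows from cut sampling, since $qk/2>k/B^{25}$.

For the second, it suffices to consider functions $z$ of mean zero. By $\pi_e(c)\le1$, (P1) and (3),
$$\mathcal E_e(z)\le\sum_cz(c)^2\le\frac{\mathcal E(z)}{\gamma\Delta}.$$
Choose a basis of these functions in which $\mathcal E$ is the identity, and apply the matrix Chernoff bound with $R=1/(\gamma\Delta)$. The forms of the surviving links sum to at least $(q/2)\mathcal E$, except with probability $2ne^{-q\gamma\Delta/8}\le2ne^{-B^6/8}$. The adversary fails at most $\Delta B^{-5}$ links. This subtracts at most $B^{-5}\mathcal E/\gamma\le(q/4)\mathcal E$.

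For the third claim, the random failures cause a deviation above $\eta q\mu(c)/2$ with probability at most $2e^{-\eta^2q\Delta/12}\le2e^{-(\log^2 n)/12}$. The adversary removes at most $\Delta B^{-5}\le\eta q\mu(c)/2$.

A union bound over the $O(n\log n)$ pools and centers completes the proof. ∎

From now on we fix a failure set with these properties. Call a random port of a pool *balanced* if it is distributed in proportion to $w$.

**Lemma 5.** *Suppose that the calls of Follow made by Mix choose all arcs, including those leaving pools, in proportion to their flows. Then, from any starting port, the result of Mix is within total variation distance $n^{-15}$ of a balanced port.*

*Proof.* Group the ports into classes. The two ports of an alive link form one class, and every other port forms its own class. Let $\pi_a$ be the sum of $\pi_p$ over class $a$. The centers visited by successive shuffles form a Markov chain $K$ with
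$$\mu(c)K(c,c')=\sum_a\frac{\pi_a(c)\pi_a(c')}{|\pi_a|}.$$
This chain is reversible and has nonnegative eigenvalues. Each class contributes a nonnegative term to its Dirichlet form, and an alive link $e$ contributes $\mathcal E_e$. By Lemma 4 and (3), its gap is at least $q\gamma/4$. Its stationary probabilities are at least $n^{-2}$.

The center of the last shuffle is therefore within distance $ne^{-(T-1)q\gamma/4}\le n^{-15}$ of $\mu/|\mu|$. From a center with exactly this distribution, the rest of Mix produces a balanced port. ∎

We analyze an *ideal process*, defined level by level. At the end of each Mix, it relocates the packet with probability at most $n^{-15}$, so that the result is exactly balanced whatever happened before the call. Suppose this has been arranged for the lower levels. Then line 2 of Follow leaves each lower pool in proportion to the flow. Hence Lemma 5 applies to the next level, and a maximal coupling supplies the required relocation.

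In the ideal process, Shuffle has a transition matrix $Q$ with
$$w(p)Q(p,p')=\sum_c\frac{\pi_p(c)\pi_{p'}(c)}{\mu(c)}. \tag{4}$$
Thus $Q$ is reversible with respect to $w$. It maps tails to tails and heads to heads.

*d) From Pools to Load.* We say that calls have *intensity at most $x$* in a pool if they start at each port $p$ at rate at most $x\,w(p)$.

**Lemma 6.** *The ideal process has the following properties.*

1. *Let $g$ be a flow of congestion $\sigma$ in one copy of the overlay. If Follow$(g)$ starts at each source at rate at most $x$ times its supply, its direct calls of Mix have intensity at most $2\sigma x$ in every pool.*
2. *Shuffles of intensity at most $x$ in all pools of one level cause direct calls of Mix of intensity at most $8\theta x$ in every lower pool.*
3. *Suppose the calls of Mix that are not nested in another Mix have intensity at most $x$ in every pool. Then all calls of Mix together have intensity at most $2x$, and they put load at most $4Tx$ on each link.*

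*Proof.* For the first claim, every arc $a$ is taken at rate at most $xg(a)$. So the first calls after entering a pool $H$ have intensity at most $\sigma x$. Let $W$ be the total port weight of $H$. Each call is the last one with probability $g(H)/(\sigma W)$, so calls occur at total rate at most $x\sigma W$. A fraction $w(p)/W$ of them end at $p$. Every later call starts where an earlier one ended, which adds intensity at most $\sigma x$.

For the second claim, packets reach each center $c$ at rate at most $x\mu(c)$. The first claim thus applies to both directions of a feeder. The feeders of a level are vertex-disjoint, so each of the two copies of a lower pool is used by at most one of them. This gives $2\cdot2\cdot2\theta x$.

For the third claim, both lines of Mix preserve the measure $w$. Hence Mix at intensity $x'$ causes shuffles of intensity at most $Tx'$, and it crosses link $e$ at rate at most $Tx'w_H(e)$. By induction from the top level down, the intensity of Mix in any pool is at most
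$$x+4\log n\cdot8\theta T\cdot2x\le2x.$$
The load bound follows from $\sum_Hw_H(e)\le2$. ∎

**Lemma 7.** *Suppose that the ideal process, with each packet stopped after $n^9$ instructions, executes instructions at total rate at most $n^4$. Then the real protocol delivers, and its loads exceed those of this process by at most $1/n$.*

*Proof.* Couple the two processes until the first relocation. Packets that are relocated have total rate at most $n^4\cdot n^{-15}$. Each of them makes at most $n^9+n^3$ further hops in expectation, because the alive graph is connected. Other packets reach the instruction limit at rate at most $n^4/n^9$, and then need at most $n^3$ hops in expectation. The extra load is at most $3n^{-2}$. The random walk also guarantees delivery. ∎

*Proof of Theorem 1.* The protocol follows a flow of congestion 2, so the outermost calls of Mix have intensity at most 4. By Lemma 6, the ideal load is at most $16T$.

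The number of instructions is proportional to the number of injected packets, shuffles and mixes. Packets are injected at rate at most $\deg(d)\le n$, the total port weight is at most $2n^2$, and all intensities are at most $n$. So the instruction rate is $O(n^3)$, and Lemma 7 applies. ∎

## IV. Reaching the Optimum by Counting

The Pools protocol pays a factor $T$ because every packet mixes in every pool that it passes. In the *Counting* protocol, most packets cross just one link of such a pool. They find this link by shuffling, which is cheap because $\theta$ is small. Mixing only corrects the remaining imbalance.

Let $f$ be an acyclic flow that carries the traffic to $d$ in the intact network, scaled so that its maximum load is 1. Orient the links along $f$. On top of the base levels, apply Lemma 3 repeatedly, starting with $u=f$ and subtracting the new weights each time. The deficit is below $16\Delta$, so we can continue until $|u|<16\Delta$. This creates at most $2\log n$ further levels, whose pools we call *express pools*.

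For the remainder $u$, put a source of supply $u(e)$ at the tail of each link $e$, and a sink of demand $u(e)$ at its head. By (2), an overlay flow $g_0$ of congestion $32\Delta/k\le\eta$ meets these demands.

At a node $v\ne d$, the express tail ports and the sources of $g_0$ have total weight equal to the outflow of $f$. A packet at $v$ picks one of them in proportion to its weight. It runs Cross from Figure 2 if it picked a port, and Follow$(g_0)$ otherwise. It repeats this until it reaches $d$, with the same safeguard as before. The parameters are
$$m=\lceil B^{10}\rceil,\qquad M_1=\lfloor(1-3\eta)m/q\rfloor,\qquad M_2=\lceil(1+3\eta)m/q\rceil .$$

> **Cross**$(p)$, for a tail port $p$ of an express pool:
> 1. Draw $i$ uniformly from $\{1,\dots,m\}$. By shuffling, visit up to $M_1$ ports, starting with $p$. At the $i$-th visit to an alive port, cross its link and go to line 2. If there is no such visit, go to line 3.
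> 2. Draw $t$ uniformly from $\{0,\dots,M_2-1\}$ and shuffle $t$ times. If at most $m$ of the $t+1$ visits in this line were to alive ports, return.
> 3. Call Mix, and repeat until the result is a head port.
>
> *Fig. 2. The Counting protocol inside one express pool.*

**Theorem 2.** *Let $0<\varepsilon\le1$, $B=\log n/(\varepsilon q)$ and $k\ge B^{30}$. Let $f$ be an acyclic flow that routes the all-to-one traffic in the intact network, with maximum load $\Lambda_f$. Suppose that every link survives independently with probability exactly $q$, and that the adversary fails at most $k/B^{25}$ more. With probability at least $1-n^{-2}$, the following hold.*

1. *The Counting protocol delivers, and every link $e$ has load at most*
$$\frac{f(e)}q+\frac{\varepsilon}{2}\Lambda_f .$$
2. *If $f$ is optimal, the maximum load is at most $1+\varepsilon$ times that of any routing in the surviving network.*

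The header and table sizes are asymptotically the same as in Section III. The theorem also covers several destinations.

**Corollary 1.** *Suppose that traffic with $D$ destinations can be routed with maximum load $\Lambda$ in the intact network, and that $k\ge(DB)^{30}$. Let every link survive independently with probability $q$, and let the adversary fail at most $k/(DB)^{25}$ more. Then the Counting protocol, run for each destination, delivers with load at most $(1+\varepsilon)\Lambda/q$, with probability at least $1-1/n$.*

*Proof.* Split the routing by destination and cancel cycles in each part. Apply Theorem 2 to each part with $\varepsilon/D$, and add the loads. ∎

### A. Analysis

We work in the ideal process, for a failure set satisfying Lemma 4. We first show that Cross reproduces the intended rates at the head ports up to an inverse polynomial error. We then follow the packets through the network.

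*a) Reversing the Walk.* Let $p_0,p_1,\dots$ be a sequence of ports generated by shuffling. Let $A_t$ be the number of indices $j<t$ for which $p_j$ is alive, and put $\zeta=n^{-12}$.

**Lemma 8.** *For every starting port, $\mathbb E A_{M_2}\le(1+6\eta)m$. Moreover, with probability at least $1-\zeta$,*
$$(1-6\eta)m\le A_{M_1}\le m\le A_{M_2}.$$

*Proof.* Given the past and the center of a shuffle, the next port is alive with probability between $(1-\eta)q$ and $(1+\eta)q$, by Lemma 4. So $A_t$, apart from the contribution of $p_0$, lies stochastically between two binomial variables.

For $t=M_1$, their means lie between $(1-4\eta)m-2$ and $(1-2\eta)m$. For $t=M_2$, they lie between $(1+\eta)m$ and $(1+5\eta)m$. This gives the bound on the expectation. By Chernoff bounds, each of the other inequalities fails with probability $e^{-\Omega(\eta^2m)}\le e^{-\Omega(\log^2n)}$. ∎

**Lemma 9.** *Suppose that Cross starts at each tail port $p$ of an express pool $H$ at rate at most $w(p)$. Then:*

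1. *Line 1 crosses each link $e$ at rate at most $(1-3\eta)w_H(e)/q$.*
2. *Cross returns at each head port $p$ at rate at most $(1+2\zeta)w(p)$.*
3. *Its direct calls of Mix have intensity at most $21\eta$, and its direct calls of Shuffle have intensity at most $B^{12}$.*

*Proof.* All rates are monotone in the starting rates, so assume that these equal $w$. By (4), a sequence of ports has the same weight as its reversal. We can therefore compute the rate of an event that ends at $p$ by starting a walk at $p$. We write $\Pr_p$ and $\mathbb E_p$ for that walk.

*Line 1.* The packet crosses at time $t$ if the current port is alive and $i$ equals the number of alive visits so far. So it crosses from an alive tail port $p$ at rate
$$\frac{w(p)}m\sum_{t<M_1}\Pr_p[A_{t+1}\le m].$$
Put $\alpha=M_1/m\le(1-3\eta)/q$. By Lemma 8, this rate lies between $(1-\zeta)\alpha w(p)$ and $\alpha w(p)$. This proves the first claim. Packets pass from line 1 to line 3 at a tail port $p$ at rate
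$$w(p)\,\mathbb E_p\max\{0,1-A_{M_1}/m\}\le7\eta\,w(p).$$

*Line 2.* Suppose first that packets start at each alive head port at exactly $\alpha$ times its weight. They then return from line 2 at a head port $p$, alive or not, at rate
$$\frac{\alpha w(p)}{M_2}\sum_{t<M_2}\Pr_p[p_t\text{ is alive and }A_{t+1}\le m]
=\frac{\alpha w(p)}{M_2}\,\mathbb E_p\min\{A_{M_2},m\}.$$
The expectation lies between $(1-\zeta)m$ and $m$. Put $\beta=M_1/M_2$. With the true starting rates, the rate of returning at $p$ thus lies between $(1-2\zeta)\beta w(p)$ and $\beta w(p)$.

The same calculation bounds the rate of passing from line 2 to line 3 at $p$ by
$$\frac{\alpha w(p)}{M_2}\big(\mathbb E_pA_{M_2}-\mathbb E_p\min\{A_{M_2},m\}\big)\le7\eta\,w(p).$$

*Line 3.* Packets enter Cross at total rate $|w_H|$. Hence they reach line 3 at total rate at most $(1-\beta+2\zeta)|w_H|$. They leave it at the head ports in proportion to $w$. Adding the returns from line 2 proves the second claim.

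The first calls of Mix have intensity at most $7\eta$, so their total rate is at most $14\eta|w_H|$. Each is followed by one more call in expectation, and these later calls start at the tail ports in proportion to $w$. The total intensity is at most $21\eta$. Finally, Shuffle preserves $w$. Its intensity is thus at most $M_1$ on the tails and at most $\alpha M_2$ on the heads. Both are at most $B^{12}$. ∎

*b) From One Pool to the Network.*

*Proof of Theorem 2.* Recall that $\Lambda_f=1$. Call one execution of Cross or Follow$(g_0)$ a *move*. We claim that, over the first $t$ moves of all packets, every express tail port and every source of $g_0$ is picked at rate at most $(1+2\zeta)^t$ times its weight.

This is trivial for $t=0$. Assume it for $t$, and let $f^{\rm in}(v)$ and $f^{\rm out}(v)$ be the inflow and outflow of $f$ at $v$. By Lemma 9 and the choice of $g_0$, these moves end at a node $v$ at rate at most $(1+2\zeta)^{t+1}f^{\rm in}(v)$. Together with the injected packets, this is at most $(1+2\zeta)^{t+1}f^{\rm out}(v)$ for $v\neq d$. Picks are proportional to weight, so the claim holds for $t+1$.

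A packet makes at most $n^9$ moves before the safeguard stops it. So the bounds of Lemma 9 hold for the entire traffic up to the factor
$$\kappa=(1+2\zeta)^{n^9}\le1+4n^{-3}.$$

The express weights of $e$ sum to at most $f(e)$. Line 1 of Cross therefore crosses $e$ at rate at most $\kappa(1-3\eta)f(e)/q\le f(e)/q$.

All other link traversals happen inside Mix. Its outermost calls come from line 3 of Cross, from Follow$(g_0)$, and from the shuffles in Cross. By Lemmas 6 and 9, their intensity in any pool is at most
$$\kappa\big(21\eta+2\eta+2\log n\cdot8\theta B^{12}\big)\le48\eta .$$
By Lemma 6, they add load at most $192T\eta=O(1/B)$.

All intensities are at most $n$, and moves occur at rate at most $n^2$. The instruction rate is again $O(n^3)$, so Lemma 7 applies. The real load of $e$ is at most $f(e)/q+O(1/B)+1/n$. Since $1/B\le\varepsilon/\log n$ and $B\le n$, this proves the first statement.

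If $f$ is optimal, some nonempty set $S$ with $d\notin S$ has $b(S)=|\partial S|$. Except with probability $e^{-\varepsilon^2qk/48}\le n^{-3}$, at most $(1+\varepsilon/4)q|\partial S|$ links of this cut survive. Every routing in the surviving network then has maximum load at least $1/((1+\varepsilon/4)q)$. The ratio is at most $(1+\varepsilon/2)(1+\varepsilon/4)\le1+\varepsilon$. ∎

## V. Separating One Destination from Many

Both protocols exchange the routes of packets that have the same destination. We now show that no comparable guarantee holds for general traffic.

In this section, a protocol is *local* if the next hop of a packet depends only on the network, the traffic, random choices independent of the failures, and the states of the links at nodes that the packet has visited. Headers may be arbitrarily large, and there is no adversary.

**Theorem 3.** *Let $k\ge2$ and $\rho\ge1$ be integers, and let $n=(4k)^{2\rho}$. Let every link survive independently with probability $q\in(0,1)$. There is a $k$-edge-connected network with at most $n$ nodes, and traffic that can be routed with load 1 before the failures, with the following property. If a local protocol delivers this traffic with maximum load at most $A$, with probability at least $1-(1-q)/4$, then*
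$$A\ge\frac{1-q}{8}\,q^{-\rho}.$$

For constant $q$ and polylogarithmic $k$, the bound is $n^{\Omega(1/\log\log n)}$. If $k$ is a large enough multiple of $\log n$, a routing that knows the failures achieves $O(\log n)$, by cut sampling and the multicommodity flow-cut theorem [24]. The theorem also shows that Corollary 1 cannot extend to $k^{\omega(1)}$ destinations.

### A. Analysis

*a) Choosing the Network.* Start with $n$ isolated nodes. As long as two nodes of degree below $4k$ are at distance at least $2\rho$, join them. The result has no cycle of length at most $2\rho$.

At the end, all nodes of degree below $4k$ lie within distance $2\rho-1$ of any one of them. There are thus at most $2(4k)^{2\rho-1}\le n/2$ such nodes, and the graph has at least $kn$ links.

Take a smallest set $V$ of at least two nodes that spans at least $k(|V|-1)$ links, and let $G$ be the induced graph. It is $k$-edge-connected: the two sides of any cut span at most $k(|V|-2)$ links in total, by minimality. For every link $uv$ of $G$, let one endpoint $u$ send traffic at rate 1 to the other endpoint $v$.

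*b) Searching for a Surviving Branch.* We follow the argument of [11]. Fix a link $uv$ and condition on its failure. Every node within distance $\rho$ of $v$ in $G$ has a unique shortest path to $v$. Call the node *lucky* if this whole path survives. Then $v$ is lucky and $u$ is not.

A node at distance less than $\rho$ from $v$ is adjacent only to its parent and its children in the shortest-path tree. If it is lucky, so is every neighbor across an alive link. Hence the first lucky node that a packet from $u$ visits is at distance exactly $\rho$.

All nodes on the path from this node to $v$ are lucky, so the packet has visited none of them before. It therefore chose this hop without having seen any link of the path. Given the packet's history, such an unseen path survives with probability $q^\rho$. So each hop reaches the first lucky node with probability at most $q^\rho$. Removing the conditioning, we get
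$$\Pr[\text{arrival within }t\text{ hops}]\le q+(1-q)\,t\,q^\rho. \tag{5}$$

*Proof of Theorem 3.* Pick one of the $|E|$ demands uniformly at random. Whenever the protocol delivers with maximum load at most $A$, a packet of this demand makes at most $A$ hops in expectation. By Markov's inequality, it then arrives within $t=4A/(1-q)$ hops with probability at least $1-(1-q)/4$.

Including the randomness of the failures, it does so with probability at least $1-(1-q)/2$. Comparing with (5) gives $4Aq^\rho\ge(1-q)/2$. ∎

## VI. Conclusion and Future Work

Under independent link failures at a known constant rate, local rules route all-to-one traffic almost as well as a controller that knows every failure. This holds in every network of sufficiently large polylogarithmic edge connectivity. With unrestricted destinations, the same networks can force a superpolylogarithmic overhead.

Several questions remain. Our protocols split flows, rewrite headers and may use long routes, and it would be valuable to learn which of these features can be avoided. The connectivity requirement might be reducible to $O(\log n/(\varepsilon^2q))$, which suffices for the cuts to concentrate. Finally, we do not know whether the factor $1+\varepsilon$ can be reached when $q$ is not known in advance.

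## References

[1] G. Bankhamer, R. Elsässer, and S. Schmid, "Local fast rerouting with low congestion: A randomized approach," arXiv:2009.01497, 2020.

[2] G. Bankhamer, R. Elsässer, and S. Schmid, "Randomized local fast rerouting for datacenter networks with almost optimal congestion," in *Proc. DISC*, 2021.

[3] M. Borokhovich and S. Schmid, "How (not) to shoot in your foot with SDN local fast failover: A load-connectivity tradeoff," in *Proc. OPODIS*, 2013.

[4] K.-T. Foerster, Y.-A. Pignolet, S. Schmid, and G. Tredan, "CASA: Congestion and stretch aware static fast rerouting," in *Proc. IEEE INFOCOM*, 2019.

[5] M. Chiesa et al., "On the resiliency of static forwarding tables," *IEEE/ACM Trans. Netw.*, vol. 25, 2017.

[6] M. Chiesa et al., "On the resiliency of randomized routing against multiple edge failures," in *Proc. ICALP*, 2016.

[7] J. Feigenbaum et al., "Brief announcement: On the resilience of routing tables," in *Proc. ACM PODC*, 2012.

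[8] M. Bentert and S. Schmid, "Perfect network resilience in polynomial time," arXiv:2602.03827, 2026.

[9] K. Lakshminarayanan et al., "Achieving convergence-free routing using failure-carrying packets," in *Proc. ACM SIGCOMM*, 2007.

[10] M. Dory and M. Parter, "Fault-tolerant labeling and compact routing schemes," in *Proc. ACM PODC*, 2021.

[11] O. Angel, I. Benjamini, E. Ofek, and U. Wieder, "Routing complexity of faulty networks," arXiv:math/0407185, 2004.

[12] J. Håstad, T. Leighton, and M. Newman, "Fast computation using faulty hypercubes," in *Proc. ACM STOC*, 1989.

[13] D. R. Karger, "Random sampling in cut, flow, and network design problems," *Math. Oper. Res.*, vol. 24, 1999.

[14] R. Kannan, S. Vempala, and A. Vetta, "On clusterings: Good, bad and spectral," *J. ACM*, vol. 51, 2004.

[15] D. A. Spielman and S.-H. Teng, "Spectral sparsification of graphs," *SIAM J. Comput.*, vol. 40, 2011.

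[16] G. Goranci, H. Räcke, T. Saranurak, and Z. Tan, "The expander hierarchy and its applications to dynamic graph algorithms," in *Proc. SODA*, 2021.

[17] M. Ghaffari, F. Kuhn, and H.-H. Su, "Distributed MST and routing in almost mixing time," in *Proc. ACM PODC*, 2017.

[18] A. Mądry, "Fast approximation algorithms for cut-based problems in undirected graphs," in *Proc. IEEE FOCS*, 2010.

[19] M. Parter and E. Yogev, "Low congestion cycle covers and their applications," in *Proc. SODA*, 2019.

[20] M. Kac, "On the notion of recurrence in discrete stochastic processes," *Bull. Amer. Math. Soc.*, vol. 53, 1947.

[21] C. St. J. A. Nash-Williams, "Edge-disjoint spanning trees of finite graphs," *J. London Math. Soc.*, vol. 36, 1961.

[22] D. A. Levin and Y. Peres, *Markov Chains and Mixing Times*, 2nd ed. AMS, 2017.

[23] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, vol. 12, 2012.

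[24] N. Linial, E. London, and Y. Rabinovich, "The geometry of graphs and some of its algorithmic applications," *Combinatorica*, vol. 15, 1995.
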